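# When Does a New Pattern Make a Graph Neural Network More Expressive?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to strengthen a message passing neural network is to give each node the homomorphism counts of a finite set $\mathcal F$ of rooted patterns. Barceló, Geerts, Reutter and Ryschkov (2021) left open the problem of characterizing when one more pattern increases the distinguishing power of these networks. We show that no effective characterization exists. There is a fixed pattern $Q_0$ for which it is undecidable, given $\mathcal F$, whether adding $Q_0$ increases the power. This holds for distinguishing nodes and for distinguishing graphs, with or without node labels. With labels, patterns of treewidth two and radius three suffice. The reduction uses patterns with bridges and cut nodes at the root. When the patterns of $\mathcal F$ have neither, we give an exact, decidable criterion for every new connected pattern.

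## 1. Introduction

Message passing neural networks (MPNNs) distinguish exactly what the Weisfeiler–Leman test distinguishes (Xu et al., 2019; Morris et al., 2019), so they cannot count triangles. An $\mathcal F$-MPNN receives, as additional node features, the homomorphism counts of the patterns in a set $\mathcal F$ (Barceló et al., 2021). Its power is that of the $\mathcal F$-WL test, which is color refinement started from these features.

The designer has to choose $\mathcal F$, and so needs to know whether a candidate pattern contributes anything. Barceló et al. (2021) proved partial results and left open "a complete characterisation of when adding a new pattern to $\mathcal F$ adds expressive power to the $\mathcal F$-WL-test". It is natural to expect that a pattern is useless only if it can be assembled from those already present. This is false.

**Example 1.1.** Let $\Delta$ be the rooted triangle. Let $D$ consist of two triangles connected by an edge, rooted at an end of that edge. Their counts satisfy
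$$D(v)=\Delta(v)\sum_{u\sim v}\Delta(u).$$
Clearly $D$ adds nothing to $\{\Delta\}$. But $\Delta$ also adds nothing to $\{D\}$: taken over the whole graph, these equations force nodes of the same color to have the same triangle count (Appendix A). △

Pattern selection is therefore a uniqueness question for nonlinear equations on an unknown finite graph.

**Approach.** Our question parallels that of Huang et al. (2025), who compare the motif sets of knowledge graph foundation models. To show that a motif is new, they build twin structures over fresh symbols which agree on everything the old motifs can match. Their construction succeeds unless an old motif maps *onto* the core of the new one.

Their motifs record only whether a match exists, so the twins can be made to agree by adding the same homomorphic images to both. Counts must instead be balanced exactly. We use fresh symbols to give twin graphs independently adjustable counts, and show that balancing them is as hard as solving a Diophantine equation. Incomparable cores then replace the symbols. A counting analogue of the onto condition gives our positive result.

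**Contributions.**

- We prove that pattern selection for $\mathcal F$-MPNNs is undecidable, even for one fixed candidate pattern (Theorem 5.1).
- We deduce that no effective system of rules derives all redundancies, and that the smallest graphs on which a pattern helps have no computable size bound (Corollary 5.2).
- We give an exact criterion when no pattern of $\mathcal F$ has a bridge or a cut node at its root (Theorem 5.3).

The proofs are in Appendices A–E.

## 2. Related work

**Pattern counts as features.** Barceló et al. (2021) characterize $\mathcal F$-WL by homomorphism counts from $\mathcal F$-pattern trees. They show that joins of available patterns are redundant, and give a treewidth condition that suffices for a pattern to add power. Bouritsas et al. (2023) use subgraph counts, and Jin et al. (2024) compare a graph parameter with its homomorphism basis. Luo and Virtema (2026) and Schönherr et al. (2026) give logical characterizations of networks that aggregate along patterns. To our knowledge, the decidability of pattern selection has remained open.

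**Homomorphism indistinguishability.** Roberson (2022) studies the *homomorphism distinguishing closure* of a class, which consists of the graphs whose counts are determined by the counts from that class. See Neuen and Seppelt (2026) for recent results, and Zhang et al. (2024) for the analogous notion for networks. For some classes, indistinguishability of two given graphs is already undecidable (Böker et al., 2019). In our setting it takes polynomial time for each fixed $\mathcal F$. Without message passing, it is decidable whether finitely many unrooted counts determine another (Kwiecień et al., 2022).

**Techniques we build on.** Lemma 4.2 is a form of the uniqueness of matrix scaling (Sinkhorn, 1964). Detecting a negative term by comparing a series with its series of absolute values follows Kiefer (2018). Convex bodies invariant under sums of linear images appear in Protasov (1997), and one-dimensional updates in the stability theory of Kozyakin (1990). Replacing labels by incomparable graphs is classical (Hell and Nešetřil, 2004). Appendix E uses the parity gadgets of Cai et al. (1992), with a count of lifts in the style of Roberson (2022).

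## 3. Preliminaries

**Graphs and patterns.** Graphs are finite, simple, undirected and node-labeled. Unlabeled graphs have a single label. Homomorphisms preserve edges and labels. A *pattern* is a connected rooted graph. In a given graph $G$, we write $P(v)$ for the number of homomorphisms from $P$ that send the root to $v$. Thus $\hom(P,G)=\sum_vP(v)$. For a function $f$ on nodes, let $Af(v)=\sum_{u\sim v}f(u)$.

**Joins and stems.** The *join* $PP'$ identifies the roots of two patterns with the same root label. Its count is $P(v)P'(v)$. The *stem* $\lambda\langle P\rangle$ adds a new root, labeled $\lambda$ and adjacent to the old root. Its count is $AP(v)$ if $v$ has label $\lambda$, and zero otherwise. The *$\mathcal F$-pattern trees* are the patterns generated by these operations from $\mathcal F$ and single nodes. The set $\mathcal F$ is always finite.

**The $\mathcal F$-WL test.** A partition $\equiv$ of the nodes is *$\mathcal F$-stable* if equivalent nodes have the same label, the same count for each $P\in\mathcal F$, and the same number of neighbors in each class. The counts of $\mathcal F$-pattern trees are then constant on classes.

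The $\mathcal F$-WL test computes the coarsest $\mathcal F$-stable partition. Two graphs are *$\mathcal F$-indistinguishable* if their disjoint union has an $\mathcal F$-stable partition in which every class meets both graphs equally often. The test matches the distinguishing power of $\mathcal F$-MPNNs of arbitrary depth (Barceló et al., 2021).

**Definition 3.1.** A pattern $Q$ is *redundant* for $\mathcal F$ if, in every graph, its count is constant on the classes of every $\mathcal F$-stable partition. It is *useful* for $\mathcal F$ if two $\mathcal F$-indistinguishable graphs are distinguished by $(\mathcal F\cup\{Q\})$-WL.

Thus $Q$ adds power on nodes exactly when it is not redundant, and on graphs exactly when it is useful. A redundant pattern is not useful.

## 4. Balanced sets: a framework for comparing pattern sets

We study a stable partition through the ratios of counts at equivalent nodes. We first show how these ratios behave along edges, then turn them into a geometric condition, and finally encode Diophantine equations in that condition.

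### 4.1 Ratios of counts

Fix a stable partition. Call a function $f\ge0$ *admissible* if its support is a union of classes.

**Lemma 4.1 (averaging).** *Let $f$ be admissible, $v\equiv v'$ and $Af(v)>0$. Then $Af(v)/Af(v')$ is a convex combination, with all coefficients positive, of the ratios $f(u)/f(u')$ over all $u\sim v$ and $u'\sim v'$ with $u\equiv u'$ and $f(u)>0$.*

**Lemma 4.2 (rigidity).** *Let $f,g$ be admissible, and let $f\cdot Ag$ and $g\cdot Af$ be constant on classes. If $vu$ and $v'u'$ are edges with $v\equiv v'$ and $u\equiv u'$, then $f(v)g(u)=f(v')g(u')$.*

Rigidity transports a ratio exactly across an edge. Averaging forces a ratio above one to be offset by a ratio below one.

### 4.2 From ratios to patterns

**Definition 4.3.** A *system of size $(n,k,d)$* consists of matrices $\pi_i\in\mathbb Q^{d\times n}$ and rows $\ell_i\in\mathbb Q^{1\times n}$, for $i\in[k]$. A finite set $S\subseteq\mathbb R^n$ is *balanced* if, for every $z\in S$ and $i$ with $\ell_iz\ne0$, there is $z'\in S$ with
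$$\pi_iz'=\pi_iz\qquad\text{and}\qquad(\ell_iz)(\ell_iz')<0.$$
It is *nontrivial* if some $z\in S$ has $z_1\neq0$.

Call a pattern *shallow* if every block is an edge or a triangle and every node is within distance three of the root.

**Proposition 4.4.** *For each size $(n,k,d)$ there are a finite label alphabet and a shallow pattern $Q$ with the following property. From any system of that size one can compute a set $\mathcal F$ of shallow patterns such that:*

1. *If there is a nontrivial balanced set in $\mathbb Q^n$, then there are $\mathcal F$-indistinguishable graphs $G,G'$ with $\hom(Q,G)\ne\hom(Q,G')$. Every neighborhood in these graphs induces a bipartite graph.*
2. *If there is no nontrivial balanced set in $\mathbb R^n$, then $Q$ is redundant for $\mathcal F$.*

### 4.3 Equations captured by balanced sets

**Proposition 4.5.** *Fix $r,D\geq1$. There are a size $(n,k,d)$ and an algorithm that turns each $f\in\mathbb Z[x_1,\dots,x_r]$ of degree at most $D$ into a system of that size such that:*

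1. *If $f$ has a zero in $\mathbb N^r$, there is a nontrivial balanced set in $\mathbb Q^n$.*
2. *Otherwise there is no nontrivial balanced set in $\mathbb R^n$.*

The system forces a convex set $K$ to satisfy $K\subseteq T_0K+\dots+T_rK$ for certain matrices $T_a$. If $f$ has a zero, this inclusion can hold with slack, and a fine lattice provides a balanced set. Otherwise the inclusion is tight in one direction, which contradicts the strict sign change in Definition 4.3.

## 5. Expressive power

### 5.1 Can we decide whether a pattern adds power?

**Theorem 5.1.** *There is a pattern $Q_0$ such that both*
$$\{\mathcal F: Q_0\text{ is useful for }\mathcal F\}\quad\text{and}\quad\{\mathcal F: Q_0\text{ is not redundant for }\mathcal F\}$$
*are complete for the recursively enumerable sets, and hence undecidable. This holds for shallow patterns over a fixed alphabet. With a different $Q_0$, it also holds for unlabeled graphs and patterns.*

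**Corollary 5.2.** *In both settings of Theorem 5.1:*

1. *No recursively enumerable family of sound rules derives every redundancy.*
2. *No computable function of $\mathcal F$ bounds the size of the smallest pair of graphs witnessing that $Q_0$ is useful.*
3. *It is undecidable whether all $\mathcal F$-indistinguishable graphs agree on $\hom(Q_0,\cdot)$.*

By the pattern-tree characterization of Barceló et al. (2021), item 3 says that membership in the homomorphism distinguishing closure of the $\mathcal F$-pattern trees is undecidable.

### 5.2 Which pattern sets admit a criterion?

Call a pattern *anchored* if its root has degree at least two and deleting the root leaves a connected graph. Bridges and cut nodes away from the root are allowed.

**Theorem 5.3.** *Let every pattern in $\mathcal F$ be anchored, and let $Q$ be any pattern. If $Q$ is an $\mathcal F$-pattern tree, then it is redundant. Otherwise it is useful. This condition is decidable.*

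### 5.3 Consequences for the choice of patterns

An automatic procedure that tests arbitrary patterns for redundancy must sometimes err or fail to answer. Restricting the treewidth to two and the radius to three does not help.

Restricting the root does help. Anchored patterns are independent: each new one adds power, even if it is smaller than the others or differs from one of them only by an inequivalent choice of root. The dependency in Example 1.1 is possible because the root of $D$ is a cut node.

## 6. Conclusions

There is no effective characterization of the patterns that add power to the $\mathcal F$-WL test, although a simple one exists for anchored $\mathcal F$. Our results concern the stable test, which corresponds to networks of arbitrary depth. We leave open the comparison at a fixed depth, and the same question for subgraph counts.

## A. Proofs for ratios of counts

**Proof of Lemma 4.1.** Let $d(u)$ be the number of neighbors of $v$, and hence of $v'$, in the class of $u$. Summing over the pairs $(u,u')$ in the statement gives
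$$Af(v)=\sum\frac{f(u)}{d(u)},\qquad Af(v')=\sum\frac{f(u')}{d(u)}.$$
The required coefficients are $f(u')/(d(u)Af(v'))$. ∎

**Proof of Lemma 4.2.** If $f(v)g(u)=0$, both sides vanish. For the remaining case, form a bipartite graph with a potential $\varphi$.

- Its left nodes are the pairs $v\equiv v'$ with $f(v)>0$, and have $\varphi=\log(f(v)/f(v'))$.
- Its right nodes are the pairs $u\equiv u'$ with $g(u)>0$, and have $\varphi=\log(g(u')/g(u))$.
- Two such pairs are adjacent if $v\sim u$ and $v'\sim u'$.

At a non-isolated left node, $e^{-\varphi}=Ag(v)/Ag(v')$. By Lemma 4.1 this is a positive convex combination of $e^{-\varphi}$ over all its neighbors. At a non-isolated right node, the same holds for $e^{\varphi}$. So a node maximizing $\varphi$ in its component has the same value as all its neighbors. Hence $\varphi$ is constant on components, which is the claim. ∎

**Proof of Example 1.1.** Fix a $\{D\}$-stable partition. The counts $D$ and $\Delta$ have the same support, so Lemma 4.2 applies with $f=g=\Delta$. In a class where $\Delta>0$, let $v$ maximize $\Delta$, and let $v'\equiv v$. Take a triangle $v,a,b$. By stability there is a walk $v',a',b',v''$ with $a'\equiv a$, $b'\equiv b$ and $v''\equiv v$. Applying the lemma to its three edges gives $\Delta(v)^2=\Delta(v')\Delta(v'')$. Maximality forces $\Delta(v')=\Delta(v)$. ∎

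## B. Proof of Proposition 4.4

Multiplying $\pi_i$ or $\ell_i$ by a positive integer does not change the balanced sets, so assume that they are integral. Let $\rho_{ij}$ be row $j$ of $\pi_i$.

### B.1 The patterns

We use a label $\mathsf{st}$ and labels $\mathsf{hub}_1,\dots,\mathsf{hub}_k$. A *register* is a pair $Z,\bar Z$ of rooted triangles with the same root label. Their four other nodes carry four fresh labels. We take:

- registers $X_1,\dots,X_n$ and $W_1,\dots,W_k$ with root label $\mathsf{st}$;
- for each $i$, registers $Y_{i1},\dots,Y_{id}$ with root label $\mathsf{hub}_i$.

For $\rho\in\mathbb Z^n$, define the joins
$$X^\rho=\prod_{\rho_j>0}X_j^{\rho_j}\prod_{\rho_j<0}\bar X_j^{-\rho_j},\qquad \Gamma_i=\prod_jY_{ij}\bar Y_{ij},$$
$$\Gamma=\prod_jX_j\bar X_j\ \prod_i\big(W_i\bar W_i\,\mathsf{st}\langle\Gamma_i\rangle\big).$$
The empty join $X^0$ is a single $\mathsf{st}$ node. Put $Q=\Gamma X_1$, which depends only on $(n,k,d)$. The set $\mathcal F$ consists of:

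- **(F1)** $Z\bar Z$ for every register, and $W_i$ for every $i$;
- **(F2)** $X^{\rho_{ij}}\,\mathsf{st}\langle\Gamma_iY_{ij}\rangle$ and $Y_{ij}\,\mathsf{hub}_i\langle\Gamma X^{\rho_{ij}}\rangle$ for all $i,j$;
- **(F3)** $\mathsf{hub}_i\langle\Gamma W_iX^{\ell_i}\rangle$ for every $i$.

All these patterns are shallow.

### B.2 A stable partition gives a balanced set

Fix any graph and an $\mathcal F$-stable partition. By (F1), $\Gamma$ and the $\Gamma_i$ are $\mathcal F$-pattern trees, so they are constant on classes.

Call $(v,v')$ *active* if $v\equiv v'$ and $\Gamma(v)>0$. All registers with root label $\mathsf{st}$ are then positive at both nodes. Define $\delta(v,v')\in\mathbb R^n$ by
$$\delta_j(v,v')=\log\frac{X_j(v)}{X_j(v')}.$$
Since $X_j\bar X_j$ is constant on classes, $X^\rho(v)/X^\rho(v')=e^{\rho\,\delta(v,v')}$ for every $\rho$. Let $S$ be the set of vectors $\delta(v,v')$ of active pairs. We show that $S$ is balanced.

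Take an active pair $(v,v')$ and $i\in[k]$. Since $\Gamma(v)>0$, some neighbor $u$ of $v$ has $\Gamma_i(u)>0$. Choose a neighbor $u'$ of $v'$ with $u'\equiv u$. Let $\mathcal N$ be the set of active pairs $(w,w')$ with $w\sim u$ and $w'\sim u'$. It contains $(v,v')$.

The functions $f=\Gamma X^{\rho_{ij}}$ and $g=\Gamma_iY_{ij}$ have the supports of $\Gamma$ and $\Gamma_i$, so they are admissible. By (F2), they satisfy the hypotheses of Lemma 4.2. Therefore
$$\rho_{ij}\,\delta(w,w')=\log\frac{Y_{ij}(u')}{Y_{ij}(u)}\qquad\text{for all }(w,w')\in\mathcal N.$$
Thus $\pi_i\delta$ is constant on $\mathcal N$.

Now apply Lemma 4.1 to $\Gamma W_iX^{\ell_i}$ at $(u,u')$. By (F1) and (F3), the number $1$ is a positive convex combination of the values $e^{\ell_i\delta}$ on $\mathcal N$. So if $\ell_i\delta(v,v')\neq0$, some pair in $\mathcal N$ gives the opposite sign. Hence $S$ is balanced.

If no balanced set is nontrivial, then $\delta_1=0$ on every active pair. So $Q=\Gamma X_1$ is constant on the classes where $\Gamma>0$, and it vanishes on the others. This proves item 2.

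### B.3 A balanced set gives twin graphs

Let $S\subseteq\mathbb Q^n$ be balanced and nontrivial. After scaling and replacing $S$ by $S\cup-S$, assume that $S=-S\subseteq\mathbb Z^n$.

On each fiber of $\pi_i$ in $S$, the numbers $2^{\ell_iz}-1$ are all zero or take both signs. Hence there are positive rationals $\omega_i(z)$ with
$$\sum_{z\in S:\ \pi_iz=c}\omega_i(z)\,(2^{\ell_iz}-1)=0\qquad\text{for all }i,c.\tag{1}$$

The *skeleton* has a node labeled $\mathsf{st}$ for each $z\in S$, and a node $(i,c)$ labeled $\mathsf{hub}_i$ for each $c\in\pi_iS$. It joins $z$ to $(i,\pi_iz)$ for each $i$. Prescribe the following values.

| | $X_j$ at $z$ | $W_i$ at $z$ | $Y_{ij}$ at $(i,c)$ |
|---|---|---|---|
| $G$ | $2^{z_j}$ | $\omega_i(z)$ | $2^{-c_j}$ |
| $G'$ | $1$ | $\omega_i(z)$ | $1$ |

Each barred triangle gets the reciprocal value. Multiply all values by one positive integer $M$ that makes them integral, and let $M'$ be the largest result.

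To build either graph, take two copies of the skeleton. Consider a skeleton node with copies $v^0,v^1$, and a triangle pattern with prescribed value $m$ there. Add $M'$ pairs of paths of length three, whose new inner nodes $a,b$ carry the two fresh labels of that triangle.

- In $m$ pairs, the paths are $v^e,a^e,b^e,v^e$ for $e=0,1$.
- In the other pairs, they are $v^e,a^e,b^e,v^{1-e}$ for $e=0,1$.

The triangle pattern has count exactly $m$ at both copies. Every neighborhood induces a graph of maximum degree at most one, which is bipartite.

Partition $G\sqcup G'$ as follows. The four copies of a skeleton node form a class. Added nodes are grouped by their label and their skeleton node. Each class meets both graphs equally, and neighbor counts between classes are constant.

It remains to check the counts of $\mathcal F$, which vanish at added nodes.

- **(F1)** Each $Z\bar Z$ equals $M^2$ at nodes with its root label, and $W_i$ agrees in the two graphs. Each $\mathsf{st}$ node has one hub neighbor of each kind. Consequently $\Gamma$ and $\Gamma_i$ are positive constants on nodes with their root labels.
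- **(F2)** Passing from $G'$ to $G$ multiplies $Y_{ij}$ at $(i,c)$ by $2^{-c_j}$. It multiplies $X^{\rho_{ij}}$ at every adjacent $\mathsf{st}$ node by $2^{c_j}$. These factors cancel.
- **(F3)** The counts agree by (1).

So $G$ and $G'$ are $\mathcal F$-indistinguishable. Finally,
$$\frac{\hom(Q,G)}{\hom(Q,G')}=\frac1{|S|}\sum_{z\in S}2^{z_1}>1,$$
because $S$ is symmetric and nontrivial. This proves item 1. ∎

## C. Proof of Proposition 4.5

We use the maximum norm and its induced operator norm.

### C.1 The system

**Matrices.** Let $v(x)\in\mathbb Z^d$ list all monomials in $x_1,\dots,x_r$ of degree at most $2D$. The vectors $v(x)$ with $x\in\mathbb N^r$ span $\mathbb R^d$. Put $\beta=v(0)$, so that $\|\beta\|=1$. For $a\in[r]$, let $M_a$ be the matrix with $v(x+e_a)=M_av(x)$. Both $M_a$ and its inverse are integral.

Choose an integer $\theta\ge2\sum_a\|M_a\|$ and put $T_a=M_a/\theta$. For a word $w$ over $[r]$, let $T_w$ be the corresponding product, and let $x(w)$ count its letters. Then
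$$T_w\beta=\theta^{-|w|}v(x(w)),\qquad\sum_{|w|=j}\|T_w\|\le2^{-j}.\tag{2}$$

Let $\alpha$ be the row with $\alpha v(x)=2f(x)^2-1$. It is nonzero. The term $\alpha T_w\beta$ is negative if $f(x(w))=0$, and positive otherwise. Compute the rational number
$$c=\sum_w\alpha T_w\beta=\alpha\Big(I-\sum_{a=1}^rT_a\Big)^{-1}\beta.$$
If $c\le0$, then $f$ has a zero. In that case we output the all-zero system of the size fixed below, for which every finite set is balanced. From now on assume $c>0$, and define
$$T_0=-\frac{\beta\alpha}{c},\qquad\Phi(s)=\sum_{a=0}^rT_as_a\quad\text{for }s=(s_0,\dots,s_r)\in(\mathbb R^d)^{r+1}.$$
Words continue to range over $[r]$ only.

**Convex bodies.** For $\gamma\in[\frac12,1]$, let
$$K_\gamma=\Big\{\sum_w m_w\gamma^{|w|}T_w\beta:\ |m_w|\le1\Big\}.$$
This set is convex and symmetric, and its points have norm at most $2$ by (2). It contains $K_{1/2}$. Since the vectors $T_w\beta$ span, there is an integer $L\ge1$, depending only on $r$ and $D$, such that $K_{1/2}$ contains the cube of radius $1/L$.

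**Directions.** List all nonzero integer vectors of norm at most $4L$, then the unit vectors $e_1,\dots,e_d$, and then the first list again. Call this sequence the *route*, and let $m$ be its length. Let $u_1,\dots,u_{2m}$ be the route written twice.

**Constraints.** A *state* consists of a tuple $s$ and reals $t_{a,j}$, for $0\le a\le r$ and $j\in[2m]$, such that the points
$$p_{a,j}=s_a+\sum_{i\le j}t_{a,i}u_i$$
satisfy $p_{a,2m}=\Phi(s)$ for every $a$. A state thus includes a path from each $s_a$ to $\Phi(s)$.

Since the $u_j$ span $\mathbb R^d$, every tuple $s$ extends to a state, and the states form a rational space of dimension $n=2m(r+1)$. The functional $\alpha\Phi(s)$ is nonzero on it, because $T_1$ is invertible. Choose rational coordinates on this space with first coordinate $\alpha\Phi(s)$.

The system has one constraint for each pair $(a,j)$:
$$\pi_{a,j}=p_{a,j-1},\qquad\ell_{a,j}=t_{a,j}.$$
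Its size depends only on $r$ and $D$.

### C.2 If $f$ has no zero

Let $S$ be a nonempty balanced set, and let $K$ be the convex hull of the values $\Phi(s)$ on $S$. Balance gives the following property.

> (∗) For each state of $S$, the point $p_{a,j-1}$ either equals $p_{a,j}$, or lies strictly between $p_{a,j}$ and the point $p'_{a,j}$ of another state of $S$.

By downward induction on $j$, all points $p_{a,j}$ lie in $K$. In particular $s_a\in K$.

For a row $\phi$, put $h(\phi)=\max_{p\in K}|\phi p|$, and let $\mu=h(\alpha)$. Then
$$h(\phi)\le\sum_{a=0}^rh(\phi T_a)=\frac\mu c|\phi\beta|+\sum_{a=1}^rh(\phi T_a).$$
Iterate this inequality. The remainder tends to zero by (2), so
$$h(\phi)\le\frac\mu c\sum_w|\phi T_w\beta|.$$
All terms $\alpha T_w\beta$ are positive, and therefore
$$\sum_{a=1}^rh(\alpha T_a)\le\frac\mu c\,(c-\alpha\beta).\tag{3}$$

Replacing $S$ by $-S$ if necessary, take a state with $\alpha\Phi(s)=\mu$. By (3),
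$$\mu\le-\frac{\alpha\beta}{c}\,\alpha s_0+\frac\mu c\,(c-\alpha\beta).$$
Since $\alpha\beta>0$, this gives $\alpha s_0\le-\mu$. But $\alpha\ge-\mu$ on $K$, so $p_{0,0}=s_0$ minimizes $\alpha$ on $K$, with value $-\mu$.

By (∗), if $p_{0,j-1}$ minimizes $\alpha$ on $K$, then so does $p_{0,j}$. Following the path to its end gives $\alpha\Phi(s)=-\mu$. Hence $\mu=0$, and the first coordinate vanishes on $S$. This proves item 2.

### C.3 If $f$ has a zero

**An inclusion with slack.** Put $c_\gamma=\sum_w\gamma^{|w|}|\alpha T_w\beta|$. Some term of the series for $c$ is negative, so $c_1>c$. Choose $\gamma\in[\frac12,1)$ with $\gamma c_\gamma\ge c$, and now write $K=K_\gamma$. We have
$$K=[-\beta,\beta]+\gamma\sum_{a=1}^rT_aK,\qquad T_0K=\frac{c_\gamma}{c}[-\beta,\beta].$$
It follows that $K\subseteq\Phi((\gamma K)^{r+1})$. With $\gamma'=(1+\gamma)/2$, we obtain
$$K^+:=\frac{\gamma'}\gamma K\subseteq\Phi\big((\gamma'K)^{r+1}\big).\tag{4}$$
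The points of $K^+$ have norm at most $4$.

**A lattice.** Let $N$ be a large multiple of $L$, and put
$$\Lambda=\tfrac1N\mathbb Z^d,\qquad C_0=\Lambda\cap K,\qquad C_{i+1}=C_i\cup\{p\pm u_j/N:\ p\in C_i,\ j\in[2m]\}.$$
Since $K$ is convex and contains a cube about the origin, $C_2\subseteq K^+$ for large $N$.

*Claim 1. For large $N$, every $p\in C_2$ equals $\Phi(s)$ for some $s\in C_0^{r+1}$.*

By (4), write $p=\sum_aT_ak_a$ with $k_a\in\gamma'K$. Let $b$ be a common denominator of the entries of $T_0,\dots,T_r$. For $a\neq1$, round $k_a$ to a nearest point $s_a\in b\Lambda$, so that $T_as_a\in\Lambda$. Put
$$s_1=T_1^{-1}\Big(p-\sum_{a\ne1}T_as_a\Big).$$
This lies in $\Lambda$, because $T_1^{-1}=\theta M_1^{-1}$ is integral. We have $\|s_a-k_a\|=O(1/N)$ for all $a$, uniformly in $p$. Since $\gamma'<1$, all $s_a$ lie in $K$ for large $N$.

*Claim 2. For $p,p'\in C_2$, there is a path along one route from $p$ to $p'$ that visits only $p$, $p'$ and points of $C_0$. Each nonzero step starts at $p$ or in $C_0$.*

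Let $e,e'$ be integer vectors nearest to $Lp,Lp'$. They have norm at most $4L$. The lattice points $p-e/L$ and $p'-e'/L$ lie in the cube of radius $1/L$. Use direction $e$ in the first part of the route to reach $p-e/L$. Change coordinates one at a time to reach $p'-e'/L$, staying in the cube. Use direction $e'$ in the last part to reach $p'$. Omit the first or last move if its vector is zero, and give all unused directions coefficient zero.

We call the path of Claim 2 *steering*.

**The balanced set.** Let $S$ consist of all states such that:

- every $s_a$ lies in $C_0$, and every $p_{a,j}$ lies in $C_2$;
- if $t_{a,j}\ne0$ and $j\le m$, then $p_{a,j-1}\in C_0$;
- if $t_{a,j}\ne0$ and $j>m$, then $p_{a,j-1}\in C_1$.

The set $S$ is finite and rational. To see that it is nontrivial, take $p\in C_0$ with $\alpha p\neq0$; some $e_i/N$ will do. Obtain $s$ from Claim 1, steer every path to $p$ in the first route, and keep it there.

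Now take a state of $S$ with $t_{a,j}\ne0$. Put
$$p=p_{a,j-1},\qquad p'=p-\operatorname{sgn}(t_{a,j})\,u_j/N.$$
It suffices to find a state of $S$ in which step $j$ of path $a$ goes from $p$ to $p'$.

*Case $j\le m$.* Here $p\in C_0$ and $p'\in C_1$. Keep $s$, all other paths, and the first $j-1$ steps of path $a$. Step to $p'$, stay there until the first route ends, and steer to $\Phi(s)$ in the second route.

*Case $j>m$.* Here $p\in C_1$ and $p'\in C_2$. By Claim 1, choose $s'\in C_0^{r+1}$ with $\Phi(s')=p'$. In the first route, steer path $a$ from $s'_a$ to $p$, and steer every other path from its starting point to $p'$. The only nonzero step in the second route is step $j$ of path $a$, from $p$ to $p'$.

In both cases Claim 2 shows that the new state lies in $S$. So $S$ is balanced, which proves item 1. ∎

## D. Proofs of Theorem 5.1 and Corollary 5.2

Both sets in the theorem are recursively enumerable, since one can search for witnessing graphs.

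**Labeled graphs.** By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $U(y,x_1,\dots,x_r)$ such that
$$\{y\in\mathbb N:\ U(y,x)=0\text{ for some }x\in\mathbb N^r\}$$
is complete for the recursively enumerable sets. Apply Propositions 4.5 and 4.4 to $f=U(y,\cdot)$. The alphabet and the pattern $Q$ do not depend on $y$. If $f$ has a zero, two $\mathcal F$-indistinguishable graphs differ in $\hom(Q,\cdot)$, so $Q$ is useful. Otherwise $Q$ is redundant. This proves the labeled statement.

**Removing labels.** There are graphs with arbitrarily large girth and chromatic number (Erdős, 1959). Choose connected, triangle-free, non-bipartite graphs $H_\lambda$, one per label, so that each has larger chromatic number than all earlier ones, and girth larger than their numbers of nodes. There is no homomorphism between distinct $H_\lambda$: chromatic number excludes one direction, and in the other the image would be a forest. We may replace each by its core.

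Let $C_\lambda$ be $H_\lambda$ with a new root adjacent to all its nodes. For a labeled graph or pattern $P$, obtain $\tilde P$ by attaching a copy of $C_\lambda$ by its root at every node labeled $\lambda$, and erasing the labels. Put
$$\tilde{\mathcal F}=\{\tilde P:P\in\mathcal F\}\cup\{C_\lambda:\lambda\text{ a label}\}.$$
We show that both outcomes of the reduction carry over.

*Redundancy carries over.* Let $G$ be an unlabeled graph with an $\tilde{\mathcal F}$-stable partition. Build a labeled graph $G^*$ with $C_\lambda(v)$ nodes labeled $\lambda$ above each node $v$. Two nodes are adjacent when the nodes below them are. If $P$ has root label $\lambda$ and $v^*$ is a node labeled $\lambda$ above $v$, then
$$\tilde P(v)=C_\lambda(v)\,P(v^*).\tag{5}$$
If there is no such node, then $\tilde P(v)=0$.

Group the nodes of $G^*$ by their label and the class below them. Each $C_\lambda$ is constant on classes, so neighbor counts between the new classes are constant. By (5), the new partition is $\mathcal F$-stable. If $Q$ is redundant for $\mathcal F$, then (5) shows that $\tilde Q$ is constant on the classes of $G$.

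*The twins carry over.* Let $G,G'$ be the graphs of Proposition 4.4. In $\tilde G$ and $\tilde G'$, the number $C_\lambda(v)$ counts homomorphisms from $H_\lambda$ into the neighborhood of $v$. The neighborhood of an added node is a star. That of an original node labeled $\mu$ is the disjoint union of $H_\mu$ and a bipartite graph. Hence $C_\lambda$ equals $\hom(H_\lambda,H_\lambda)$ at original nodes labeled $\lambda$, and vanishes elsewhere.

It follows that $\tilde P$ is a fixed positive multiple of $P$ on original nodes, and vanishes on added nodes. Extend the stable partition by grouping added nodes according to their position in $H_\lambda$ and the class of their attachment node. This shows that $\tilde G$ and $\tilde G'$ are $\tilde{\mathcal F}$-indistinguishable, while they differ in $\hom(\tilde Q,\cdot)$. ∎

**Proof of Corollary 5.2.** Rules as in item 1 would make both redundancy and its complement recursively enumerable. A bound as in item 2 would decide usefulness by exhaustive search. Both contradict the theorem. For item 3, one outcome of the reduction gives indistinguishable graphs that differ in $\hom(Q_0,\cdot)$. In the other, $Q_0$ is redundant, so all indistinguishable graphs agree on it. ∎

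## E. Proof of Theorem 5.3

Let the *backbone* $B$ of $Q$ be the tree of nodes reachable from the root using only bridges. Each component of $Q-B$ is adjacent to exactly one backbone node, since otherwise a bridge would lie on a cycle. It is attached by at least two edges, since otherwise it would meet $B$. Together with its attachment node it is therefore an anchored pattern, which we call a *lobe*.

For anchored $\mathcal F$, the pattern $Q$ is an $\mathcal F$-pattern tree exactly when every lobe is isomorphic, as a rooted graph, to a member of $\mathcal F$. This is decidable, and it implies redundancy.

Suppose instead that a lobe $q$ at $b^*\in B$ is not in $\mathcal F$. We construct $\mathcal F$-indistinguishable graphs $G_0,G_1$ with different multisets of $Q$-counts.

### E.1 The graphs

Let $\Pi$ contain the patterns of $\mathcal F$ and the lobes of $Q$, up to isomorphism. Write $e(P)$ for the number of edges of $P$, and $\nu(P)$ for its number of non-root nodes. Let $m$ be the maximum of $e(P)$ over $\Pi\cup\{Q\}$, and put $N=m^2+1$.

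A *slot* is a triple $\kappa=(b,p,J)$, where $b\in B$, the pattern $p\in\Pi$ has the label of $b$ at its root, and $J\subseteq[N]$ has $1\le|J|\le e(p)$. For $t\in\mathbb F_2^N$, put $t_J=\sum_{i\in J}t_i$ and $\chi_J(t)=(-1)^{t_J}$.

Let $R$ be the vector space of all $\rho=(t,(y_\kappa)_\kappa)$ in which $y_\kappa$ assigns bits with sum $t_J$ to the root edges of $p$. For $\varepsilon\in\{0,1\}$, let $R_\varepsilon$ be the part of $R$ with $\sum_it_i=\varepsilon$.

The graph $G_\varepsilon$ has *spine nodes* $(b,\rho)\in B\times R_\varepsilon$, which form one labeled copy of $B$ for each $\rho$. Both graphs also contain the same finite list of *gadgets*, chosen below. A gadget $g$ has a slot $\kappa=(b,p,J)$, a positive integer weight $\omega_g$, and a bit $\sigma_g$.

- For each non-root node $a$ of $p$, it has nodes $(a,z,i)$ with the label of $a$. Here $i\in[\omega_g]$, and $z$ assigns bits with even sum to the edges at $a$.
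- The spine nodes $(b,\rho)$ represent the root of $p$, with bits $y_\kappa$.
- One fixed edge of $p$ has *offset* $\sigma_g$, and the others have offset zero. Nodes representing the ends of an edge are adjacent when their bits on that edge sum to its offset.

Both graphs project homomorphically to a base graph $\mathfrak B$, which is $B$ with a copy $p_g$ of $p$ attached at $b$ for each gadget.

**The partition.** Choose an element of the cycle space of $p$ for each slot. Add its restrictions to all vectors $z$ in the gadgets of that slot, and to the coordinate $y_\kappa$ of all spine nodes. These maps form a group of automorphisms of each $G_\varepsilon$.

Partition $G_0\sqcup G_1$ as follows. The spine nodes above each $b$ form one class. Each orbit of gadget nodes, taken in both graphs, forms one class. Every class meets both graphs equally.

Each root edge of an anchored pattern lies on a cycle. So its bit takes both values equally often on $R_\varepsilon$, and on every orbit above its other end. Together with the symmetry, this shows that neighbor counts between classes are constant.

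Every pattern $P$ with $e(P)\le m$ has constant count on each gadget class. Within one graph this follows from the symmetry. To compare the graphs, fix $\psi:P\to\mathfrak B$. It uses edges of at most $m$ gadgets, so some $i\in[N]$ lies in none of their sets $J$. Choose $\rho^\circ\in R_1$ whose vector $t$ is the $i$-th unit vector and whose coordinates $y_\kappa$ vanish on the slots of those gadgets. Adding $\rho^\circ$ to all spine images is a bijection between the lifts of $\psi$ to $G_0$ and to $G_1$, and it fixes all gadget images.

It remains to control the counts on the spine.

### E.2 Only onto maps detect a bit

Allow arbitrary offsets for a moment. Adding an even vector to all $z$ above a non-root node changes the offsets by that vector. Since $p$ minus its root is connected, only the sum of a gadget's offsets matters, up to an isomorphism that fixes the spine and commutes with the projection.

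Translating all spine nodes by $\rho$ adds $t_J$ to this sum. Hence
$$P(b,\rho)=\sum_\psi n_\psi(\xi),\qquad\xi_g=\sigma_g+t_{J(g)}.\tag{6}$$
Here $\psi$ ranges over homomorphisms $P\to\mathfrak B$ sending the root to $b$. The number $n_\psi(\xi)$ counts the lifts of $\psi$ rooted at $(b,0)$ in the version of $G_0$ with gadget bits $\xi$. Thus the count depends only on $b$ and $t$, and we write it as $P(b,t)$.

Say that $\psi$ *covers* $g$ if it uses every edge of $p_g$. If it does not, the offset can be moved to an unused edge, so $n_\psi$ does not depend on $\xi_g$.

**Lemma E.1.** *Let $P\in\Pi$ and $b\in B$, and let $g$ be a gadget with slot $(b',p,J)$.*

1. *$P(b,\cdot)$ is a linear combination of characters $\chi_{J'}$ with $|J'|\le e(P)$.*
2. *If $e(P)\le e(p)$ and $(P,b)\ne(p,b')$, flipping $\sigma_g$ does not change $P(b,\cdot)$.*
3. *If $(P,b)=(p,b')$, changing $\sigma_g$ from $1$ to $0$ adds $c_P\,\omega_g^{\nu(P)}\chi_J$, where the positive integer $c_P$ depends only on $P$.*
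4. *Flipping $\sigma_g$ always changes $P(b,t)$ by a multiple of $\omega_g$ of size $O\big(\omega_g^{\nu(p)}|V(G_0)|^{\nu(P)-\nu(p)}\big)$. The constant depends only on $\Pi$.*

*Proof.* The copies $p_g$ covered by $\psi$ are edge-disjoint, so their sets $J$ have at most $e(P)$ elements in total. Item 1 follows from (6).

For items 2 and 3, let $\psi$ cover $g$, with $e(P)\le e(p)$. Then $\psi$ is a bijection from the edges of $P$ to those of $p_g$, and $b=b'$.

Suppose that a node $a$ of $p_g$ has two preimages, and choose one, $a'$, other than the root of $P$. Some edge $f$ at $a$ is used by $a'$, and some edge $f'$ at $a$ is not. Flip the bits $f,f'$ in the image of $a'$. This preserves its parity constraint and affects only the adjacency condition above $f$. It therefore matches the lifts for $\xi_g=0$ bijectively with those for $\xi_g=1$.

Otherwise $\psi$ is a rooted isomorphism, so $P=p$. Summing all adjacency conditions shows that a lift requires $\xi_g=0$. In that case the conditions are homogeneous linear equations, and the number of lifts is a positive constant times $\omega_g^{\nu(P)}$. Items 2 and 3 follow.

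For item 4, a covering map sends some node into the gadget, where its index $i\in[\omega_g]$ is free. This gives divisibility. Each lift sends at least $\nu(p)$ non-root nodes into the gadget, which has $O(\omega_g)$ nodes. This gives the bound. ∎

### E.3 Balancing the counts

Choose positive integers $k_p$, in order of decreasing $e(p)$, such that
$$2^Nc_Pk_P^{\nu(P)}\ \text{ divides }\ k_p\qquad\text{whenever }e(P)>e(p).\tag{7}$$
Let $I$ be large. All implicit constants below are independent of $I$.

For every slot $(b,p,J)$, every $j\in\{0,\dots,I\}$ and each bit value, install $2^{\nu(p)}$ gadgets of weight $k_p2^j$ with that bit. Then $|V(G_0)|=O(2^I)$. Initially every $P(b,\cdot)$ is constant, because changing $t$ only permutes the bits $\xi_g$ among gadgets with the same slot and weight.

We now flip bits so that every $P(b,\cdot)$ with $P\in\Pi$ ends up constant, except that
$$u(t):=q(b^*,t)=\text{constant}+c_qk_q^{\nu(q)}\sum_{i=1}^N(-1)^{t_i}.\tag{8}$$
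If the labels of $b$ and the root of $P$ differ, the count is zero. Process the other pairs $(P,b)$ in order of nondecreasing $e(P)$. We maintain, for each $p\in\Pi$, the bound
$$\sum_{\text{flipped gadgets }g\text{ of pattern }p}\omega_g^{\nu(p)}=O\big(2^{I(\nu(p)-1)}\big).\tag{9}$$

When $(P,b)$ is reached, only flips with $e(p)<e(P)$ have affected it, by Lemma E.1(2). By Lemma E.1(4), (7) and (9), their total effect at each $t$ is a multiple of $2^Nc_Pk_P^{\nu(P)}$ of size $O(2^{I(\nu(P)-1)})$. So each nonconstant Fourier coefficient needs a correction of the form
$$n_J\,c_Pk_P^{\nu(P)},\qquad n_J\in\mathbb Z,\quad|n_J|=O\big(2^{I(\nu(P)-1)}\big).$$
By Lemma E.1(1), only sets with $|J|\le e(P)$ need a correction, and each has a slot $(b,P,J)$.

For large $I$, the number $|n_J|$ has at most $I+1$ digits in base $2^{\nu(P)}$. In that slot, flip as many gadgets of weight $k_P2^j$ as digit $j$ specifies, in the direction given by the sign of $n_J$. By Lemma E.1(3), this makes the exact correction, and it preserves (9). Later flips do not disturb it, by Lemma E.1(2).

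Since $q\notin\mathcal F$, the partition of Section E.1 is now $\mathcal F$-stable. Hence $G_0$ and $G_1$ are $\mathcal F$-indistinguishable. Both bit values survive in every slot, so for each $t$ some gadget of the slot has $\xi_g=0$. In particular, every lobe of $Q$ at a backbone node $a$ has positive count at $(a,t)$.

### E.4 The pattern $Q$ separates the graphs

For $a\in B$, let $Q_a$ be the backbone subtree rooted at $a$, together with its lobes. It is the join of the lobes at $a$ and the stems leading to $Q_{a'}$ for the children $a'$ of $a$.

Spine neighbors share the same $t$. Gadget neighbors contribute constants, by Section E.1. Induction from the leaves therefore gives
$$Q_a(b,t)=g_{a,b}(u(t))$$
for polynomials $g_{a,b}$ with nonnegative coefficients. Because the lobe counts are positive, the same induction shows that $g_{a,a}$ is nonzero, and that it is nonconstant when $b^*$ lies in the subtree of $a$.

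So on each spine class, the count of $Q$ is either constant or strictly increasing in $u$, and the second case occurs above the root of $B$. By (8), $u$ has its unique maximum at $t=0$, which occurs only in $G_0$.

Let $\mu$ be the largest value of $Q$ on the classes where it is nonconstant. Within those classes, $\mu$ is attained in $G_0$ and not in $G_1$. Every other class has a constant $Q$-count and meets both graphs equally. Hence the two graphs have different numbers of nodes with $Q$-count $\mu$, and $Q$ is useful. ∎
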